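\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\tr}{\operatorname{tr}}

\title{Active Inverse Methods in Stackelberg Games without a Unique Optimal Query: A Sharp $\log^2T$ Excess Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leader can learn the cost function of a boundedly rational follower by choosing actions with large Fisher information. The resulting estimate is known to be asymptotically normal if the best action is unique and every action identifies the parameter. In this paper, we remove both hypotheses and determine the worst-case price of not knowing the best queries in advance. First, for any compact action set, we give an asymptotically normal and efficient method whose mean squared error after $T$ rounds exceeds the oracle value by $O(T^{-2}\log^2T)$, locally uniformly in the parameter. The leader's own cost can be included. Second, we show that this bound is sharp. For a scalar parameter, the minimax excess is $(\beta^2/64+o(1))T^{-2}\log^2T$, where $\beta$ is the largest jump in the derivative of the oracle variance. Such jumps come from ties between actions. At a jump, every estimate with bias $O(1/T)$, including greedy maximum likelihood, has excess at least of order $T^{-3/2}$. Finally, we compute the constant in a quadratic game.
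\end{abstract}

\section{Introduction}
Inverse game theory recovers the objectives of players from their behavior. A learner who takes part in the game also decides which behavior is observed, and so faces a problem of sequential experimental design.

For Stackelberg games with a quantal-response follower, Chen, Lei, Mu, Hong and Qi \cite{chen} let the leader maximize a Fisher information criterion at the current maximum likelihood estimate (MLE). Their Theorems~1 and~3 give consistency and asymptotic normality. They assume that every action identifies the parameter and, for normality, that the maximizer is unique. Bergerault, Kone and Ramponi \cite{berg} treat normal-form games with linear rewards. They bound the suboptimality of the learned commitment at the minimax rate, up to logarithmic factors.

In sequential design, first-order efficiency is well understood. It was studied by Chaudhuri and Mykland \cite{cm}, and established for D-optimal designs in generalized linear models by Freise, Gaffke and Schwabe \cite{fgs} and for general criteria on finite action sets by Li and Zhao \cite{lz}. Remainder terms are known in special cases, such as two-stage designs \cite{dbb} and treatment effect estimation \cite{ls}. For heteroscedastic linear regression, Fontaine et al.\ \cite{font} bound the loss in the design criterion by $T^{-2}$ when the actions form a basis and by $T^{-5/4}$ otherwise, up to logarithmic factors.

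Nevertheless, these results do not determine the remainder when the optimal query jumps as the parameter varies. This happens whenever the information curves of two best actions cross. Near such a tie, any leader chooses the wrong action often enough to waste order $\sqrt T$ rounds of information.

In this paper, we show that a small deliberate bias recovers almost all of this loss. Our contributions are the following.
\begin{enumerate}
\item We give a method that loses only $O(\log^2T)$ rounds against the oracle design, with an explicit constant, and is asymptotically normal with the optimal covariance (Theorem~\ref{thm:upper}). The optimal design need not be unique, continuous or nondegenerate, and the actions need to identify the parameter only jointly.
\item We prove a lower bound over all query rules and all estimates. For learning a scalar parameter, it matches the upper bound including the constant (Theorem~\ref{thm:exact}). In every dimension there is a game in which the upper bound is attained (Section~\ref{sec:example}).
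\item We determine the exact exponent in the trade-off between bias and excess risk at a tie (Theorem~\ref{thm:bias}). In particular, the algorithm of \cite{chen} loses at least order $\sqrt T$ rounds there.
\end{enumerate}

Several tools are borrowed. The use of a small bias to level a second-order risk goes back to Levit \cite{levit} and Bickel \cite{bickel}. The lower bounds use the differential inequality method of Hodges and Lehmann \cite{hl} and the van Trees inequality of Gill and Levit \cite{gl}. The algorithm uses the half-sample jackknife of Quenouille \cite{quen} and, as in \cite{zjm}, estimates separately in each batch. The squared logarithm has an analogue in the ground-state energy of a truncated one-dimensional Coulomb potential \cite{loudon}.

Section~\ref{sec:form} states the problem. Section~\ref{sec:learn} presents the algorithm and its guarantee, and Section~\ref{sec:tie} gives the matching lower bounds. Section~\ref{sec:proof} proves the guarantee, Section~\ref{sec:example} treats a quadratic game, and Section~\ref{sec:conc} concludes.

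We write $|x|$ for the Euclidean norm, $|x|_A^2=x^\top Ax$, and $S(\theta,\delta)$ for the closed ball of radius $\delta$ about $\theta$. The symbol $\stackrel{L}{\to}$ denotes convergence in distribution. For a random quantity, $X=O_*(x)$ means $(\E|X|^s)^{1/s}\le C_sx$ for every $s\ge1$. Positive constants $c,C$ may change from line to line and never depend on $T$.

\section{Problem formulation}\label{sec:form}
This section describes the game, the risk and the assumptions.

\subsection{Stackelberg games with bounded rationality}
We use the model of \cite{chen}. In round $t$ the leader plays $u_t\in U\subset\mathbb R^n$. The follower answers with $y_t$, drawn from the quantal response density
\[
p(y\mid u_t,\theta)=\frac{\exp\{-\lambda J^F(y,u_t;\theta)\}}{Z(u_t,\theta)} .
\]
Here $J^F$ is the follower's cost, $\lambda>0$ is known, and $\theta\in\Theta\subset\mathbb R^m$ is unknown. Put $\Phi=\log p$, with dots denoting derivatives in $\theta$. The Fisher information and the expected value of the leader's cost $J^L$ are
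\[
\F(u\mid\theta)=\E_{y\mid u,\theta}[\dot\Phi\dot\Phi^\top],\qquad
\J(u\mid\theta)=\E_{y\mid u,\theta}[J^L(u,y)] .
\]

\subsection{The problem of minimax active learning}
A \emph{strategy} chooses each $u_t$ from the past, the horizon $T$ and a private random seed, and finally reports an estimate $\tilde\theta\in\Theta$. For a fixed positive definite matrix $A$, its risk is
\begin{equation}\label{eq:risk}
R_T(\theta)=\E_\theta\Big[\sum_{t=1}^T\J(u_t\mid\theta)+T^2|\tilde\theta-\theta|_A^2\Big].
\end{equation}
The case $\J=0$ is active learning. A general $\J$ gives a form of the active inverse game, in which the factor $T^2$ puts cost and accuracy on the same scale. The following assumptions hold throughout.

\begin{assum}\label{a:compact}
$U$ is compact, and $\Theta$ is compact and convex with nonempty interior.
\end{assum}

\begin{assum}\label{a:smooth}
$\Phi$ is four times continuously differentiable in $\theta$ near $\Theta$, and for every $s\ge1$,
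\[
\sup_{u,\theta}\ \E_{y\mid u,\theta}\Big[\max_{1\le j\le4}\sup_{\vartheta\in\Theta}|\nabla^j_\vartheta\Phi(y;u,\vartheta)|^s\Big]<\infty .
\]
The identities $\E\dot\Phi=0$ and $\F=-\E\ddot\Phi$ hold. The functions $\F$, $\J$ and their first two derivatives in $\theta$ exist and are continuous on $U\times\Theta$.
\end{assum}

A \emph{design} is a probability measure $\xi$ on $U$. Its information is $M(\xi\mid\theta)=\int\F(u\mid\theta)\,\xi(du)$.

\begin{assum}[Joint identifiability]\label{a:ident}
Any two distinct parameters give different response laws for at least one action. For each $\theta$, at least one design has nonsingular $M(\xi\mid\theta)$.
\end{assum}

Assumption~\ref{a:smooth} asks for more derivatives and moments than \cite{chen}, because we expand the risk to second order. Assumption~\ref{a:ident} allows every single action to have singular information.

\section{Active learning without uniqueness}\label{sec:learn}
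This section identifies the oracle risk and gives a strategy that nearly attains it.

\subsection{Query strategy based on optimal designs}
Define
\[
\Psi(\xi\mid\theta)=\int\J(u\mid\theta)\,\xi(du)+\tr\big[AM(\xi\mid\theta)^{-1}\big],\qquad
V(\theta)=\min_\xi\Psi(\xi\mid\theta),
\]
where $\Psi=\infty$ for singular information. Let $\Xi(\theta)$ be the set of minimizers. For a compact set $K\subset\operatorname{int}\Theta$, the \emph{minimax excess risk} is
\[
\mathcal E_T(K)=\inf_{\text{strategies}}\ \sup_{\theta\in K}\,[R_T(\theta)-TV(\theta)].
\]
When $\J=0$, an excess $x=o(T)$ corresponds to the loss of about $x/V(\theta)$ rounds.

\begin{lem}\label{lem:design}
$V$ is finite and continuous, and $\{(\theta,\xi):\xi\in\Xi(\theta)\}$ is compact for the weak topology on designs. All $\xi\in\Xi(\theta)$ have the same information $M(\theta)$, which is continuous in $\theta$. There are $\delta_0,c,L>0$ such that, if $\xi\in\Xi(\vartheta)$ and $|\theta-\vartheta|\le2\delta_0$, then $M(\xi\mid\theta)\succeq cI$ and
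\begin{equation}\label{eq:semi}
V(\theta)\le\Psi(\xi\mid\theta)\le V(\vartheta)+\nabla\Psi(\xi\mid\vartheta)^\top(\theta-\vartheta)+\tfrac L2|\theta-\vartheta|^2,
\end{equation}
where $\nabla$ acts on the parameter.
\end{lem}

\begin{proof}
The designs form a compact set. Since $A\succ0$, the function $\Psi$ is jointly continuous with values in $(-\infty,\infty]$. Together with Assumption~\ref{a:ident}, this gives the first sentence. The map $M\mapsto\tr(AM^{-1})$ is strictly convex, so $M(\theta)$ is unique. It has a compact graph and is therefore continuous and uniformly positive definite. Since $\F$ is uniformly Lipschitz in the parameter, $M(\xi\mid\theta)\succeq cI$ for small $\delta_0$. On that range the first two derivatives of $\Psi(\xi\mid\cdot)$ are uniformly bounded, and Taylor's formula gives \eqref{eq:semi}.
\end{proof}

The next proposition shows that $TV$ is the right benchmark, up to a bounded term.

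\begin{prop}\label{prop:floor}
If $K$ has nonempty interior, then $\mathcal E_T(K)\ge-C$ for all $T$.
\end{prop}

\begin{proof}
We first show that $D(\theta)=M(\theta)^{-1}$ has locally square integrable weak derivatives. The map $M\mapsto\tr(AM^{-1})$ is strongly convex on $\{cI\preceq M\preceq CI\}$. Let $\xi\in\Xi(\vartheta)$ and let $h$ be small. Averaging $\xi$ with a design in $\Xi(\vartheta\pm h)$ gives
\[
\Psi(\xi\mid\vartheta\pm h)-V(\vartheta\pm h)\ge c\,|M(\xi\mid\vartheta\pm h)-M(\vartheta\pm h)|^2 .
\]
We add the two inequalities and use \eqref{eq:semi} and $M(\xi\mid\vartheta+h)=M(\vartheta)+O(|h|)$. This yields
\[
c\,|M(\vartheta+h)-M(\vartheta)|^2\le2V(\vartheta)-V(\vartheta+h)-V(\vartheta-h)+C|h|^2 .
\]
Integrate against a smooth nonnegative cutoff and move the second difference onto the cutoff. The right side becomes $O(|h|^2)$. By the difference quotient criterion, $M$ belongs to $H^1_{\rm loc}$, and so does $D$.

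The rest follows \cite{gl}. Let $\theta$ have a prior density $\pi$ that is the square of a smooth function supported in $\operatorname{int}K$. Let $P$ be the likelihood of all the data, and put
\[
z=\frac{\operatorname{div}(\pi PD)}{\pi P}=D\sum_{t\le T}\dot\Phi(y_t;u_t,\theta)+\frac{\operatorname{div}(\pi D)}{\pi},
\]
with the divergence taken row by row. Integration by parts gives $\E[(\tilde\theta-\theta)^\top Az]=\E\tr(AD)$. The scores are martingale differences given $\theta$, so $\E|z|_A^2\le\E\sum_t\tr[DAD\,\F(u_t\mid\theta)]+C$. Since $|T(\tilde\theta-\theta)-z|_A^2\ge0$,
\[
\int R_T\,\pi\ge\E\sum_{t\le T}\Big(\J(u_t\mid\theta)+2\tr(AD)-\tr[DAD\,\F(u_t\mid\theta)]\Big)-C .
\]
Each summand minus $V(\theta)$ is the derivative of $\Psi(\cdot\mid\theta)$ at an optimal design in the direction of the point mass at $u_t$. It is therefore nonnegative, and $\int(R_T-TV)\pi\ge-C$.
\end{proof}

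Optimal designs share their information matrix, but their gradients $\nabla\Psi$ can differ. We measure the spread of these gradients by
\[
r_\delta(\theta)=\min_{v\in\mathbb R^m}\ \max\big\{|\nabla\Psi(\xi\mid\vartheta)-v|_{A^{-1}}:\ \vartheta\in\Theta\cap S(\theta,\delta),\ \xi\in\Xi(\vartheta)\big\},\qquad\delta\ge0 .
\]
This radius is uniformly bounded, and $r_0(\theta)=0$ if the optimal design at $\theta$ is unique.

\subsection{Active learning with a gradient correction}
The strategy has three parameters: a radius $\delta\in(0,\delta_0]$, a growth factor $\rho\in(1,2]$, and an exponent $\alpha\in[0,1)$. The main case is $\alpha=0$; positive $\alpha$ reduces the bias. The constant $\delta_0$ depends only on the game and $A$, and is decreased once in the proof of Lemma~\ref{lem:jack}. All optimizers below are chosen measurably.

\emph{Pilot.} Response probabilities are continuous in $\theta$ by Scheff\'e's lemma. By Assumption~\ref{a:ident} and compactness, there are finitely many actions $u^i$ and events $Y^i$ whose probabilities $P_i(\theta)=\Prob(y\in Y^i\mid u^i,\theta)$ satisfy
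\[
\max_i|P_i(\theta)-P_i(\theta')|\ge c\quad\text{whenever }|\theta-\theta'|\ge\delta/2 .
\]
The leader plays each $u^i$ for $\lceil(\log T)^{3/2}\rceil$ rounds. It chooses $\check\theta\in\Theta$ to minimize the largest difference between $P_i$ and the observed frequency of $Y^i$. Hoeffding's inequality gives, uniformly in $\theta$,
\begin{equation}\label{eq:pilot}
\Prob_\theta\{|\check\theta-\theta|>\delta/2\}=O(T^{-3}).
\end{equation}
Put $\Theta'=\Theta\cap S(\check\theta,\delta)$, and let $v^c$ attain the minimum that defines $r_\delta(\check\theta)$.

\emph{Batches.} Let $T'$ be the number of remaining rounds. Set $\tau_k=T'\rho^{2(k-N)}$, where $N$ is the largest integer for which $\tau_1\ge6/(\rho^2-1)$. Put $t_0=0$, and for $1\le k\le N$ put $t_k=\lfloor\tau_k\rfloor$ and $n_k=t_k-t_{k-1}\ge2$. Let $k_0$ be the least $k\ge1$ with $\tau_k\ge T^\alpha$.

\emph{Jackknife.} Split a batch of size $n$ into parts of sizes $n'=\lfloor n/2\rfloor$ and $n''=n-n'$. Let $\theta^\circ,\theta',\theta''$ be the MLEs over $\Theta'$ from the batch and from its two parts. The jackknife estimate is the projection onto $\Theta'$ of $2\theta^\circ-(n'\theta'+n''\theta'')/n$.

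\begin{algorithm}[ht]
\caption{Active learning with a gradient correction}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $T,\delta,\rho,\alpha$
\STATE Run the pilot. Set $\bar\theta_0=\check\theta$.
\FOR{$k=1,\dots,N$}
\STATE Choose any $\xi_k\in\Xi(\bar\theta_{k-1})$ and record $v_{k-1}=\nabla\Psi(\xi_k\mid\bar\theta_{k-1})$.
\STATE Play $n_k$ independent draws from $\xi_k$ and observe the responses.
\STATE Compute the jackknife estimate $\hat\theta_k$ from this batch, and set $\bar\theta_k=t_k^{-1}\sum_{i\le k}n_i\hat\theta_i$.
\ENDFOR
\STATE Set $g=\frac14\rho(\rho^2-1)A^{-1}\sum_{k=k_0}^{N-1}(v_k-v^c)$.
\ENSURE the projection $\tilde\theta$ of $\bar\theta_N+g/T'$ onto $\Theta$ in the norm $|\cdot|_A$
\end{algorithmic}
\end{algorithm}

For a scalar parameter, $V$ has a concave kink at a tie, and $g$ moves the estimate toward the kink by order $T^{-1}\log T$.

\subsection{Risk and asymptotic normality of Alg.~\ref{alg}}
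Let $c_\rho=\rho(\rho^2-1)/(8\log\rho)$, so that $c_\rho\to1/4$ as $\rho\downarrow1$.

\begin{thm}[Risk and asymptotic normality of Alg.~\ref{alg}]\label{thm:upper}
Under Assumptions~\ref{a:compact}--\ref{a:ident}, let $K\subset\operatorname{int}\Theta$ be compact. There are $C$ and $T_0$ such that, for all $T\ge T_0$ and $\theta\in K$, Algorithm~\ref{alg} satisfies
\begin{align}
R_T(\theta)&\le TV(\theta)+c_\rho^2\,r_{2\delta}(\theta)^2\log^2T+C\big[(\log T)^{3/2}+T^{\alpha/2}\big],\label{eq:upper}\\
T|\E_\theta\tilde\theta-\theta|_A&\le(1-\alpha)\,c_\rho\,r_{2\delta}(\theta)\log T+C.\label{eq:biasup}
\end{align}
Moreover, $\sqrt T(\tilde\theta-\theta)\stackrel{L}{\to}\mathcal N(0,M(\theta)^{-1})$.
\end{thm}

\noindent\textbf{Proof outline.} The full proof is in Section~\ref{sec:proof}. The jackknife makes the risk of $\bar\theta_N$ equal to $\E\sum_kn_k\Psi(\xi_k\mid\theta)$ up to $O(\log T)$. By \eqref{eq:semi}, the only large part of its excess is linear in the gradients $v_k$. The cross term between $g$ and the estimation error offsets this part, at the price $|g|_A^2$.
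\medskip

A single action is a design. Hence, for $\J=0$, the limiting error $\tr[AM(\theta)^{-1}]$ is at most $\tr[A\F(u\mid\theta)^{-1}]$ for every $u$, including the limiting action in \cite[Theorem~3]{chen}.

\begin{cor}\label{cor:upper}
For every compact $K\subset\operatorname{int}\Theta$ with nonempty interior,
\[
-C\le\mathcal E_T(K)\le\Big(\frac1{16}\max_{\theta\in K}r_0(\theta)^2+o(1)\Big)\log^2T .
\]
\end{cor}

\begin{proof}
The gradient $\nabla\Psi$ is continuous on the compact set of Lemma~\ref{lem:design}. Thus $\theta_j\to\theta$ and $\delta_j\to0$ imply $\limsup_jr_{\delta_j}(\theta_j)\le r_0(\theta)$. It follows that $r_0$ attains its maximum on $K$ and that $\sup_Kr_{2\delta}\to\max_Kr_0$ as $\delta\downarrow0$. Apply \eqref{eq:upper} with $\alpha=0$, let $T\to\infty$, and then let $\delta\downarrow0$ and $\rho\downarrow1$. The left inequality is Proposition~\ref{prop:floor}.
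\end{proof}

\section{The exact price of a tie}\label{sec:tie}
In this section $m=1$, $A=1$ and $\J=0$. Then $V(\theta)=1/\max_u\F(u\mid\theta)$, and the optimal designs are those supported on the set $U^*(\theta)$ of maximizers. Define
\[
\beta(\theta)=V(\theta)^2\Big[\max_{u\in U^*(\theta)}\partial_\theta\F(u\mid\theta)-\min_{u\in U^*(\theta)}\partial_\theta\F(u\mid\theta)\Big].
\]
The definitions give $r_0=\beta/2$. By the envelope theorem, $\beta(\theta)$ is also the jump $V'(\theta-)-V'(\theta+)$.

\subsection{Balance between information and bias}
The fraction of a round wasted by the action $u$ is $d(u\mid\theta)=1-V(\theta)\F(u\mid\theta)\ge0$. Near a tie, no strategy can avoid this waste.

\begin{lem}\label{lem:waste}
Let $\theta_0\in\operatorname{int}\Theta$, $\beta=\beta(\theta_0)>0$ and $0<\eta<\beta/2$. There are $w_0,C_\eta>0$ such that, for all $T$, all $0<w\le w_0$ and every strategy,
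\[
\int_{\theta_0-w}^{\theta_0+w}\E_\theta\sum_{t\le T}d(u_t\mid\theta)\,d\theta\ge\Big(\frac\beta2-\eta\Big)\log(w^2T)-C_\eta .
\]
\end{lem}

\begin{proof}
Put $V_0=V(\theta_0)$. Bound $\max_u\F(u\mid\theta_0\pm h)$ from below by using the two extreme actions in the definition of $\beta$. Every $u$ satisfies $\F(u\mid\theta_0+h)+\F(u\mid\theta_0-h)\le2/V_0+Ch^2$. Hence, for small $h>0$ and all $u$,
\begin{equation}\label{eq:pair}
d(u\mid\theta_0+h)+d(u\mid\theta_0-h)\ge(\beta/V_0)\,h\,(1-Ch).
\end{equation}

Fix $x>0$ and let $h=x\sqrt{V_0/t}$. Let $\Lambda_\pm$ be the likelihood ratios of $\theta_0\pm h$ to $\theta_0$ after $t$ rounds. Put $W_t=\sum_{i\le t}\dot\Phi(y_i;u_i,\theta_0)$ and $I_t=\sum_{i\le t}\F(u_i\mid\theta_0)\le t/V_0$. We take limits under $\theta_0$ as $t\to\infty$, along an arbitrary sequence of strategies. Taylor's formula and Assumption~\ref{a:smooth} give
\[
\log\Lambda_\pm=\pm hW_t-h^2I_t/2+o_P(1).
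\]
Append to $W_t$ a sum $W'$ of $t$ variables that, given the data, are independent centered Gaussians of variance $1/V_0-I_t/t$. The total conditional variance is exactly $t/V_0$. By the martingale central limit theorem \cite{hh}, $\sqrt{V_0/t}\,(W_t+W')\stackrel{L}{\to}\Gamma\sim\mathcal N(0,1)$. Jensen's inequality for the minimum of two terms, applied conditionally on the data, gives
\[
\E e^{-h|W_t|-h^2I_t/2}\ge\E e^{-h|W_t+W'|-x^2/2}\longrightarrow\E e^{-x|\Gamma|-x^2/2}=2\Prob(\Gamma>x).
\]
The first integrand is at most one, so $\liminf\E\min(\Lambda_+,\Lambda_-)\ge2\Prob(\Gamma>x)$.

By \eqref{eq:pair},
\[
\sum_\pm\E_{\theta_0\pm h}\,d(u_{t+1}\mid\theta_0\pm h)\ge(\beta/V_0)\,h\,(1-Ch)\,\E\min(\Lambda_+,\Lambda_-).
\]
Integrating over $0<x\le X$ and applying Fatou's lemma, we obtain
\[
\liminf_{t\to\infty}\ t\int_{|\theta-\theta_0|\le X\sqrt{V_0/t}}\E_\theta d(u_{t+1}\mid\theta)\,d\theta\ge\beta\int_0^X2x\Prob(\Gamma>x)\,dx .
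\]
The right side tends to $\beta/2$ as $X\to\infty$. Since the sequence of strategies was arbitrary, there are $X$ and $t_*$ such that the integral on the left is at least $(\beta/2-\eta)/t$ for all $t\ge t_*$ and all strategies. For small $w_0$, we may sum this bound over $X^2V_0/w^2\le t<T$. If that range is empty, the claim holds for a large enough $C_\eta$.
\end{proof}

\begin{lem}\label{lem:ode}
In the setting of Lemma~\ref{lem:waste}, suppose that $R_T-TV\le E$ on $S(\theta_0,\ell)\subset\Theta$, where $E\ge0$. Put $b(\theta)=T(\E_\theta\tilde\theta-\theta)$ and $\bar b=\max_{S(\theta_0,\ell/2)}|b|$. Then $\bar b\le\sqrt E+C/\ell$, and for $0<w\le\min(w_0,\ell/2)$,
\begin{equation}\label{eq:balance}
CwE+4\bar b\ge\Big(\frac\beta2-\eta\Big)\log(w^2T)-C_\eta .
\end{equation}
\end{lem}

\begin{proof}
Let $W$ be the total score at $\theta$. The estimate is bounded and $\E_\theta W^2\le CT$. By Fubini's theorem, $b$ is absolutely continuous and $T\E_\theta[\tilde\theta W]=T+b'$ almost everywhere. Expanding $\operatorname{Var}_\theta(T\tilde\theta-VW)\ge0$ gives
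\begin{equation}\label{eq:ode}
E\ge R_T-TV\ge b^2+2Vb'+V\,\E_\theta\sum_{t\le T}d(u_t\mid\theta)\quad\text{a.e.}
\end{equation}
Drop $b^2$, divide by $V$ and integrate over $S(\theta_0,w)$. Lemma~\ref{lem:waste} then gives \eqref{eq:balance}.

Next put $z=b-\sqrt E$ and $\bar V=\max V$. Almost everywhere on $\{z>0\}$, \eqref{eq:ode} implies $z'\le-z^2/(2\bar V)$. So if $z(\theta)>0$, then $z$ is positive on $[\theta_0-\ell,\theta]$, and $(1/z)'\ge1/(2\bar V)$ there. It follows that $z\le4\bar V/\ell$ on $S(\theta_0,\ell/2)$. The same argument applied to $\theta\mapsto-b(2\theta_0-\theta)$ bounds $-b$.
\end{proof}

\subsection{Minimax excess risk}
Let $K\subset\operatorname{int}\Theta$ be a compact interval of positive length with $\beta=0$ at both endpoints, and put $\beta_K=\max_K\beta$.

\begin{thm}[Exact constant]\label{thm:exact}
Under Assumptions~\ref{a:compact}--\ref{a:ident},
\[
\lim_{T\to\infty}\frac{\mathcal E_T(K)}{\log^2T}=\frac{\beta_K^2}{64}.
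\]
\end{thm}

\begin{proof}
Corollary~\ref{cor:upper} and $r_0=\beta/2$ give the upper bound and settle the case $\beta_K=0$. Otherwise, choose $\theta_0\in\operatorname{int}K$ with $\beta(\theta_0)=\beta_K$, and $\ell$ with $S(\theta_0,\ell)\subset K$. For a given strategy, let $E$ be the positive part of $\sup_K(R_T-TV)$. We may assume $E\le\beta_K^2\log^2T$. Lemma~\ref{lem:ode} with $w=(\log T)^{-2}$ yields
\[
4\sqrt E\ge(\beta_K/2-\eta)(\log T-4\log\log T)-C'_\eta,
\]
where $C'_\eta$ does not depend on the strategy. Let $T\to\infty$ and then $\eta\downarrow0$.
\end{proof}

The next theorem shows how much bias this rate requires.

\begin{thm}[Bias and excess risk]\label{thm:bias}
Let $\beta_K>0$.
\begin{enumerate}
\item Any sequence of strategies with $\sup_K|\E_\theta\tilde\theta-\theta|=O(1/T)$ has $\sup_K(R_T-TV)\ge c\sqrt T$ for all large $T$.
\item Let $0<\gamma<\beta_K/8$. Among strategies with $\sup_K|\E_\theta\tilde\theta-\theta|\le\gamma T^{-1}\log T$, the minimax excess risk is $T^{1/2-4\gamma/\beta_K+o(1)}$.
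\end{enumerate}
\end{thm}

\begin{proof}
Keep $\theta_0$ and $E$ from the preceding proof. In the first case, take $w=X/\sqrt T$ with $X$ a large constant. In the second, take $w=T^{-1/2+4\gamma/\beta_K+\epsilon}$ with $\epsilon>0$ small, and then take $\eta$ small. In both cases the right side of \eqref{eq:balance} eventually exceeds $4\bar b+1$, so $E\ge c/w$. This proves both lower bounds.

For the upper bound, take any $\alpha\in(1-8\gamma/\beta_K,1)$. If $\delta$ and $\rho-1$ are small, \eqref{eq:biasup} shows that Algorithm~\ref{alg} meets the bias constraint for large $T$. Its excess is $O(T^{\alpha/2})$ by \eqref{eq:upper}.
\end{proof}

For $m=1$, Algorithm~1 of \cite{chen} plays $u_{t+1}\in U^*(\hat\theta(t))$ and reports $\hat\theta(T)$, where $\hat\theta(t)$ is the MLE from the first $t$ rounds. We evaluate it under a quantitative form of the identifiability assumed there.

\begin{cor}\label{cor:greedy}
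Let $\beta_K>0$. Suppose that the Kullback--Leibler divergence between $p(\cdot\mid u,\theta)$ and $p(\cdot\mid u,\theta')$ is at least $c|\theta-\theta'|^2$ for all $u,\theta,\theta'$. Then, with any tie-breaking rule, this algorithm has $\sup_K(R_T-TV)\ge c'\sqrt T$ for all large $T$.
\end{cor}

\begin{proof}
The bound \eqref{eq:mle} below gives $\hat\theta(t)-\theta=O_*(t^{-1/2})$, uniformly on $K$. Since $d(u_{t+1}\mid\theta)\le C|\hat\theta(t)-\theta|$, we get $-\sum_{t\le T}\ddot\Phi=T/V+O_*(\sqrt T)$. The score equation holds except with probability $O(T^{-s})$ for every $s$. Expanding it gives $T(\hat\theta(T)-\theta)=V\sum_{t\le T}\dot\Phi+O_*(1)$. Thus the bias is $O(1/T)$, and Theorem~\ref{thm:bias} applies.
\end{proof}

\section{Proof of the risk bound}\label{sec:proof}
We begin with a moment bound for the MLE. For $n$ possibly adaptive observations under $\theta$, write the log-likelihood ratio of $\vartheta$ to $\theta$ as $H(\vartheta)-\mathcal K(\vartheta)$. Here $\mathcal K$ is the sum of the conditional Kullback--Leibler divergences, and $H$ is a martingale with $H(\theta)=0$. For $s>m$, Sobolev's inequality gives $\sup_\Theta|\nabla H|^s\le C\int_\Theta(|\nabla H|^s+|\nabla^2H|^s)$. Burkholder's inequality \cite{hh} then gives $\sup_\Theta|\nabla H|=O_*(\sqrt n)$. Suppose that the likelihood is maximized over a subset of $\Theta$ that contains $\theta$ and on which $\mathcal K(\vartheta)\ge cn|\vartheta-\theta|^2$. The maximizer $\theta^\circ$ satisfies $\mathcal K(\theta^\circ)\le H(\theta^\circ)$, and so
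\begin{equation}\label{eq:mle}
|\theta^\circ-\theta|\le\frac{\sup_\Theta|\nabla H|}{cn}=O_*(n^{-1/2}).
\end{equation}

From now on we fix $\theta\in K$ and condition on a pilot with $|\check\theta-\theta|\le\delta/2$. All bounds are uniform in $\theta$ and $\check\theta$.

\begin{lem}\label{lem:jack}
Let $\xi\in\Xi(\vartheta)$ for some $\vartheta\in\Theta'$, and put $M=M(\xi\mid\theta)$. For a batch of $n\ge2$ independent draws from $\xi$, let $W$ be the total score and $\hat\theta$ the jackknife estimate. Uniformly in $\xi$,
\[
n(\hat\theta-\theta)=M^{-1}W+O_*(1),\qquad
n\,\E(\hat\theta-\theta)=O(n^{-1/2}),\qquad
n^2\E|\hat\theta-\theta|_A^2=n\tr(AM^{-1})+O(1).
\]
\end{lem}

\begin{proof}
Regard the pairs $(u,y)$ as independent observations. Their Kullback--Leibler divergence has zero gradient and Hessian $M\succeq cI$ at $\theta$, and its third derivatives are uniformly bounded. After decreasing $\delta_0$, it is at least $c|\cdot-\theta|^2/4$ on $\Theta'$. Thus \eqref{eq:mle} holds. The distance from $\theta$ to the boundary of $\Theta'$ is bounded below. Hence the score equations hold and the projection is inactive, except with probability $O(n^{-s})$ for every $s$. All estimates are bounded, so this event is absorbed in the remainders.

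Let $\bar Y=(\bar Y_1,\bar Y_2)$ be the sample mean of the centered vectors $Y=(\dot\Phi,\ddot\Phi+M)$, and let $B=\E\nabla^3\Phi$. With $e=\theta^\circ-\theta$, the score equation reads
\[
Me=\bar Y_1+\bar Y_2e+\tfrac12B[e,e]+O_*(n^{-3/2}).
\]
This first gives $e=M^{-1}\bar Y_1+O_*(1/n)$. Substituting back, we obtain
\[
ne=M^{-1}W+nQ(\bar Y)+O_*(n^{-1/2}),
\]
where $Q$ is a homogeneous quadratic map with bounded coefficients that do not depend on $n$. By independence and centering, $\E[nQ(\bar Y)]=\E Q(Y)$ for every $n$, and $\E[W\,nQ(\bar Y)^\top]=O(1)$. Also $nQ(\bar Y)=O_*(1)$.

Apply this expansion to the batch and to both of its parts, whose scores add up to $W$. Then
\[
n(\hat\theta-\theta)=M^{-1}W+\zeta+O_*(n^{-1/2}),
\]
where $\zeta=O_*(1)$, $\E[W\zeta^\top]=O(1)$ and $\E\zeta=(2-1-1)\E Q(Y)=0$. The three claims follow from $\E W=0$ and $\E WW^\top=nM$.
\end{proof}

The second lemma is needed only for the sharp constant. For $\rho=2$, its left side is plainly nonpositive.

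\begin{lem}\label{lem:convex}
Let $f:\mathbb R^m\to[0,\infty)$ be convex and $C_0$-Lipschitz, with $f(0)=0$. Let $\Gamma$ be a centered Gaussian vector with covariance between $C_0^{-1}I$ and $C_0I$. Let $e_k$ be random vectors with $\E|\sqrt{\tau_k}e_k|^6\le C_0$. Suppose that the $2$-Wasserstein distance from $\sqrt{\tau_k}e_k$ to $\Gamma$ is at most $\omega(\tau_k)$, where $\omega$ is bounded and tends to zero at infinity. Then
\[
\sum_{k=k_0}^{N-1}\tau_k\,\E\Big[\Big(1-\frac\rho2\Big)\frac{f(\rho e_k)-f(e_k)}{\rho-1}-f(e_k)\Big]\le C(1+\sqrt{\tau_{k_0}}),
\]
where $C$ depends only on $m,\rho,C_0,\omega$.
\end{lem}

\begin{proof}
For every integer $k$, define
\[
a_k=\tau_k\E f(\Gamma/\sqrt{\tau_k}),\qquad\mu_k=\max\{f(x):|x|\le\tau_k^{-1/2}\},
\]
and put $\Sigma=\sum_{k=k_0}^{N-1}a_k$. The Lipschitz bound gives $a_k\le C\sqrt{\tau_k}$. By convexity, $f\ge\mu_k$ on a half-space that meets $S(0,\tau_k^{-1/2})$. This half-space contains $\Gamma/\sqrt{\tau_k}$ with probability at least $c$. Hence $\tau_k\mu_k\le Ca_k$.

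First replace each $e_k$ by $\Gamma/\sqrt{\tau_k}$. Since $\tau_k=\rho^2\tau_{k-1}$, the sum becomes
\begin{equation}\label{eq:slack}
\sum_{k=k_0}^{N-1}\Big[\Big(1-\frac\rho2\Big)\frac{\rho^2a_{k-1}-a_k}{\rho-1}-a_k\Big]\le-\frac{\rho(\rho-1)}2\,\Sigma+Ca_{k_0-1}.
\end{equation}

To bound the error of this replacement, couple $X=\sqrt{\tau_k}e_k$ optimally with $\Gamma$. Let $\nu$ be the least integer $j\ge0$ with $\max(|X|,|\Gamma|)\le\rho^j$. Then $\Prob(\nu=j)\le C\rho^{-6j}$. On $\{\nu=j\}$, all arguments of $f$ lie in $S(0,\tau_{k-j-1}^{-1/2})$. Since $0\le f\le\mu_{k-j-2}$ on the ball that is $\rho$ times larger, the Lipschitz constant of $f$ on the smaller ball is at most $\sqrt{\tau_k}\,\mu_{k-j-2}/(\rho-1)$. By the Cauchy--Schwarz inequality, the error in the $k$th term is at most
\[
C\omega(\tau_k)\sum_{j\ge0}\rho^{-3j}\tau_k\mu_{k-j-2}\le C\omega(\tau_k)\sum_{j\ge0}\rho^{-j}a_{k-j-2}.
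\]
Given $\eta>0$, choose $\tau_*$ such that $\omega\le\eta$ on $[\tau_*,\infty)$. The errors with $\tau_k<\tau_*$ total at most $C\sqrt{\tau_*}$. The others total at most $C\eta\sum_{k<N}a_k\le C\eta(\Sigma+\sqrt{\tau_{k_0}})$. For small $\eta$, the negative term in \eqref{eq:slack} absorbs $C\eta\Sigma$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}
Write $e_k=\bar\theta_k-\theta$, and let $\E_k$ denote expectation given the first $k$ batches. Note that $N=O(\log T)$, $\tau_1=O(1)$, $\tau_{k_0}=O(T^\alpha)$ and $n_{k+1}=(\rho^2-1)\tau_k+O(1)$.

\emph{Step 1: the uncorrected estimate.} Lemma~\ref{lem:jack} applies to each batch conditionally on the earlier ones. If $W^{(i)}$ is the score of batch $i$, it gives
\begin{equation}\label{eq:mart}
t_ke_k=\sum_{i\le k}M(\xi_i\mid\theta)^{-1}W^{(i)}+O_*(k).
\end{equation}
Since $k=O(\log\tau_k)$, we have $e_k=O_*(\tau_k^{-1/2})$. Since $\sum_in_i^{-1/2}=O(1)$, we also have
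\begin{equation}\label{eq:drift}
\E[t_ke_k]=O(1),\qquad\E_k[t_Ne_N]=t_ke_k+O(1).
\end{equation}
Expand $|t_Ne_N|_A^2$ one batch at a time. The $k$th cross term has expectation $O(t_{k-1}^{1/2}n_k^{-1/2})=O(1)$. Therefore the expected cost of the batches plus $\E|t_Ne_N|_A^2$ equals
\begin{equation}\label{eq:add}
\E\sum_{k=1}^Nn_k\Psi(\xi_k\mid\theta)+O(\log T).
\end{equation}

The martingale in \eqref{eq:mart}, indexed by rounds, has conditional covariance $\sum_{i\le k}n_iM(\xi_i\mid\theta)^{-1}$. We have $M(\xi_{i+1}\mid\theta)=M(\bar\theta_i)+O(|e_i|)$, and $M(\cdot)$ is uniformly continuous. So this covariance, divided by $t_k$, approaches $M(\theta)^{-1}$ in probability as $\tau_k\to\infty$. The martingale central limit theorem applies along every sequence of $(T,k,\theta,\check\theta)$ with $\tau_k\to\infty$ and $\theta$ convergent. Together with the moment bounds, it shows that
\begin{equation}\label{eq:clt}
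\text{the $2$-Wasserstein distance from $\sqrt{\tau_k}e_k$ to $\mathcal N(0,M(\theta)^{-1})$ tends to $0$}
\end{equation}
uniformly as $\tau_k\to\infty$.

\emph{Step 2: a convex function.} Fix $v_*=\nabla\Psi(\xi\mid\theta)$ for some $\xi\in\Xi(\theta)$. For $e\in\Theta'-\theta$, put
\[
f(e)=V(\theta)+v_*^\top e+\tfrac L2|e|^2-V(\theta+e).
\]
For $\xi'\in\Xi(\theta+e)$, let $s=v_*+Le-\nabla\Psi(\xi'\mid\theta+e)$. Then \eqref{eq:semi} gives $f(e')\ge f(e)+s^\top(e'-e)$ for all $e'\in\Theta'-\theta$. Extend $f$ to $\mathbb R^m$ as the supremum of all these affine functions. Their slopes are bounded, and one of them is the zero function. Thus $f$ is convex, Lipschitz and nonnegative, with $f(0)=0$.

The vector $s_k=v_*+Le_k-v_k$ is a subgradient of $f$ at $e_k$. Hence
\begin{equation}\label{eq:sub}
s_k^\top e_k\le\frac{f(\rho e_k)-f(e_k)}{\rho-1}.
\end{equation}
Applying \eqref{eq:semi} with $\vartheta=\bar\theta_k$ also gives
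\begin{equation}\label{eq:breg}
\Psi(\xi_{k+1}\mid\theta)-V(\theta)\le s_k^\top e_k-f(e_k).
\end{equation}
The right side is $O(|e_k|)$. So batches $1,\dots,k_0$ contribute $O(T^{\alpha/2})$ to the excess of \eqref{eq:add} over $T'V(\theta)$.

\emph{Step 3: the correction.} We have $v_k-v^c=-s_k+(v_*-v^c)+Le_k$, and $v_*-v^c$ is fixed given the pilot. By \eqref{eq:drift} and $\E|e_k|^2=O(1/\tau_k)$,
\[
\E[t_Ne_N^\top(v_k-v^c)]=-\tau_k\E[s_k^\top e_k]+O(1).
\]
Summing over $k$ gives
\begin{equation}\label{eq:cross}
2\,\E[t_Ne_N^\top Ag]=-\frac\rho2(\rho^2-1)\sum_{k=k_0}^{N-1}\tau_k\E[s_k^\top e_k]+O(\log T).
\end{equation}
Moreover, $\Theta'\subset S(\theta,2\delta)$ and $N-k_0\le(1-\alpha)\log T/(2\log\rho)$. Therefore
\begin{equation}\label{eq:g}
|g|_A\le(1-\alpha)\,c_\rho\,r_{2\delta}(\theta)\log T .
\end{equation}

\emph{Step 4: conclusion.} Let $R'$ be the expected cost of the batches plus $\E|t_Ne_N+g|_A^2$. By \eqref{eq:add}, \eqref{eq:breg} and \eqref{eq:cross},
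\[
R'-T'V(\theta)\le(\rho^2-1)\sum_{k=k_0}^{N-1}\tau_k\E\Big[\Big(1-\frac\rho2\Big)s_k^\top e_k-f(e_k)\Big]+\E|g|_A^2+C(\log T+T^{\alpha/2}).
\]
The sum is at most $CT^{\alpha/2}$ by \eqref{eq:sub}, \eqref{eq:clt} and Lemma~\ref{lem:convex}. The next term is bounded by \eqref{eq:g}.

It remains to pass from $R'$ to $R_T$. The final projection does not increase the error. We have $T-T'=O((\log T)^{3/2})$ and $\E|t_Ne_N+g|_A^2=O(T)$. Thus the cost of the pilot and the replacement of $T'$ by $T$ add $O((\log T)^{3/2})$. The loss in \eqref{eq:risk} is always $O(T^2)$, so by \eqref{eq:pilot} a failed pilot adds $O(1/T)$. This proves \eqref{eq:upper}.

The final projection is active with probability $O(T^{-3})$. Hence \eqref{eq:drift} and \eqref{eq:g} give \eqref{eq:biasup}. Finally, $g/\sqrt T\to0$, so \eqref{eq:clt} with $k=N$ gives the asymptotic normality. \qed

\section{A quadratic example}\label{sec:example}
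Ties occur in the quadratic games considered in \cite{chen}. Take $\lambda=1$, $\J=0$, $A=1$, $\Theta=[1/2,3/2]$, $y\in\mathbb R^2$, and
\[
J^F(y,u;\theta)=\tfrac12\theta y_1^2+\tfrac12(2-\theta)y_2^2+u^\top y,\qquad U=\{u\in[0,1]^2:|u|\le1\}.
\]
The response is Gaussian, Assumptions~\ref{a:compact}--\ref{a:ident} hold, and
\[
\F(u\mid\theta)=\frac1{2\theta^2}+\frac1{2(2-\theta)^2}+\frac{u_1^2}{\theta^3}+\frac{u_2^2}{(2-\theta)^3}.
\]
The unique best action is $(1,0)$ for $\theta<1$ and $(0,1)$ for $\theta>1$. At $\theta=1$, every unit vector in $U$ is optimal, $V=1/2$, and $\partial_\theta\F=3(u_2^2-u_1^2)$. Thus $\beta(1)=3/2$, and for $K=[3/4,5/4]$, Theorem~\ref{thm:exact} gives
\[
\mathcal E_T(K)=\Big(\frac9{256}+o(1)\Big)\log^2T .
\]
For each $u$, the responses form an exponential family with natural parameter $\theta$ and $\F\ge1$. Corollary~\ref{cor:greedy} therefore applies, and greedy maximum likelihood has excess at least $c\sqrt T$.

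The example extends to any dimension $m$. Rename $\theta$ as $\theta_1$, add $\frac12\sum_{i=2}^m(y_{i+1}-\theta_i)^2$ to $J^F$, and take $A=I$, $\Theta=[1/2,3/2]^m$ and $K=[3/4,5/4]^m$. Then $V$ increases by $m-1$, while $\max_Kr_0=3/4$ as before. Draw $(\theta_2,\dots,\theta_m)$ from a prior as in Proposition~\ref{prop:floor}. For each fixed $\theta_1$, that proof bounds the average risk of these coordinates from below by $(m-1)T-C$. For the estimation of $\theta_1$, the added responses act only as a random seed. The scalar lower bound thus carries over, and $\mathcal E_T(K)\sim\frac9{256}\log^2T$. Hence neither the order nor the constant $1/16$ in Corollary~\ref{cor:upper} can be improved in any dimension.

\section{Conclusion}\label{sec:conc}
A leader can learn efficiently without a unique best query and without any single identifying action. Its risk exceeds the oracle value by $O(\log^2T)$ in every smooth game, and this bound is sharp. For learning a scalar parameter, the exact constant is $\beta_K^2/64$, and attaining it at a tie requires a bias of order $T^{-1}\log T$. For $m\ge2$, or with a nonzero leader cost, we do not claim that the constant in Corollary~\ref{cor:upper} is optimal in each individual game. Finding that constant, and extending the results from weighted squared error to the D- and E-criteria, are left open.

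\end{document}
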